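# HOW BAD CAN A RANDOM VARIABLE ORDERING BE FOR A FUNCTION WITH A SMALL OBDD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause, Savický and Wegener found functions which have linear OBDD size for one variable ordering and need size $2^{\Omega(n)}$ for most orderings, even for weak approximation. We determine how large this loss can be. Every function with an OBDD of polynomial size has size at most $2^{n-(1-o(1))\sqrt{2n\log n}}$ for almost all orderings. An explicit function attains this bound, including the constant $\sqrt2$, even if it only has to be approximated with a constant advantage over 1/2. For OBDDs with $5n$ nodes, the largest possible median size is $2^{n-\Theta(n/\log n)}$, where the example is obtained by a probabilistic argument. Moreover, for size $2^{n-D}$ with $K\sqrt{n\log n}\le D\le n/K$ and $K$ a large constant, both the advantage and the fraction of exceptional orderings can be made as small as $2^{-\Omega(D^2/n)}$. For functions with OBDDs of polynomial size, both exponents are optimal up to constant factors.

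## 1 INTRODUCTION

Ordered binary decision diagrams, introduced by Bryant [6], are a standard data structure for functions $f\colon\{0,1\}^n\to\{0,1\}$. The set of these functions is denoted by $B_n$. The size of the representation depends on a variable ordering, and in learning applications a good ordering is usually unknown.

**Definition 1.** Let $\pi$ be an ordering of the variables. A *$\pi$-OBDD* is a branching program in which every path tests each variable at most once, in the order $\pi$. Its *size* is the number of its nodes. A function $g$ has *advantage* $\gamma$ for $f$ if it agrees with $f$ on a fraction of at least $1/2+\gamma$ of the inputs. By $S_\pi(f,\gamma)$ we denote the minimal size of a $\pi$-OBDD with advantage $\gamma$ for $f$. The size of an exact representation is $S_\pi(f)=S_\pi(f,1/2)$.

Krause, Savický and Wegener [10] studied the direct storage access function and the inner product function, both of linear OBDD size. Their strongest result concerns the inner product. For $0<\delta<1/9$ and all but an exponentially small fraction of the orderings, size less than $2^{\delta n}$ allows only an exponentially small advantage.

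We ask how far such a theorem can be improved if any function with a small OBDD may be used. The two original functions stay far below $2^n$. The inner product has width at most $2^{n/2+1}$ for every ordering. Direct storage access has size $2^{n-O(\log n)}$ for its worst ordering (see [16]). For a random ordering it has size $2^{o(n)}$, because each address variable read halves the number of relevant data variables.

**Definition 2.** Let $M$ be the largest number such that some $f\in B_n$ with an OBDD of size at most $s$ satisfies $S_\pi(f,\gamma)\ge M$ for at least half of the orderings $\pi$. The *saving* is $\Delta(n,s,\gamma)=n-\log M$.

Thus, $\Delta$ is the number of bits that the existence of one good ordering is guaranteed to save for a typical ordering, compared with storing the whole input. For all constants $0<\gamma\le1/2$ and $\eta>0$, we prove the following.

| Size for the good ordering | Saving $\Delta(n,s,\gamma)$ | Theorems |
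|---|---|---|
| $5n\le s\le n^{1.07}$ | $\Theta(n^2/(s\log n))$ | 2 and 6 |
| $n^{1.07}\le s\le n^{3/2}$ | $n^{2+o(1)}/s$ | 2 and 4 |
| $n^{3/2+\eta}\le s\le 2^{n^{o(1)}}$ | $(1+o(1))\sqrt{2n\log n}$ | 1 and 4 |

The examples are in fact hard for almost all orderings. The first line extends to exponentially small advantages (Corollary 2).

Theorems 3 and 5 treat size, advantage and fraction of orderings together. In particular, for every constant $\delta>0$, an explicit function of linear OBDD size needs size $2^{(1-\delta)n}$, with advantage and fraction of exceptions exponentially small as in [10].

The results of [10] were extended to more general branching programs by Bollig and Wegener [4], and further nonapproximability results appear in [3] and [8]. Average-case bounds of $2^{n-o(n)}$ and even $2^{n-O(\log n)}$ are known for read-once branching programs [12], [11], but those functions have no good ordering. Recent results on the cost of a prescribed ordering [1] or tree structure [9] concern the worst case and give bounds of the form $2^{\Omega(n)}$. Random orderings are also studied by Savický [14]. We know of no earlier function with a small OBDD which needs size $2^{n-o(n)}$ for most orderings, even for exact representation.

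Throughout, logarithms are binary and $n$ is large enough. The letters $c$ and $K$ denote a small and a large positive absolute constant, which may differ between statements.

## 2 THE UPPER BOUNDS

There are two ways to save memory. An initial part of the good ordering is almost completely read some time before the end of a random ordering, and it can then be compressed. Furthermore, the last variables of a random ordering label only a few nodes of the small OBDD.

**Theorem 1.** *Fix $0<\eta<1/2$. Let $f\in B_n$ have an OBDD of size $s$, where $\log s\le n^{\eta/4}$. For all but a fraction $o(1)$ of the orderings,*
$$S_\pi(f)\le 2^{n-(1-2\eta)\sqrt{2n\log n}}.$$

**Theorem 2.** *Let $f\in B_n$ have an OBDD of size at most $s$, where $s\ge n$, and let $2\le t\le n/2$. For at least $9/10$ of the orderings,*
$$S_\pi(f,2^{-t})\le 2^{n+2-cn^2/(s\log(s/t))}.$$
*For $t=2$, the same bound holds for $S_\pi(f)$.*

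**Theorem 3.** *Let $f\in B_n$ have an OBDD of size $s$, and let $D$ be an integer with $\log(ns)\le D\le n/8$.*

*i) For a fraction of at least $2^{-16D^2/n}$ of the orderings, $S_\pi(f)\le2^{n-D}$.*

*ii) For at least $9/10$ of the orderings, $S_\pi(f,2^{-1-40D^2/n})\le2^{n-D}$.*

Let $\sigma$ be the ordering of the given OBDD, and let $T_b$ be the set of the last $b$ variables of $\pi$. By $\mathrm{sub}(g,T)$ we denote the number of subfunctions of $g$ obtained by fixing all variables outside $T$. It is well known [16] that
$$\max_b\mathrm{sub}(g,T_b)\le S_\pi(g)\le\sum_{b=0}^n\mathrm{sub}(g,T_b).$$
Since $\mathrm{sub}(g,T_b)\le2^{n-b}$, we have for every $b_0$
$$S_\pi(g)\le2^{n-b_0}+\sum_{b=0}^{b_0}\mathrm{sub}(g,T_b).\tag{1}$$

**Lemma 1.** *If $P$ is an initial part of $\sigma$, then for every $T$,*
$$\log\mathrm{sub}(f,T)\le n-|P\cup T|+2^{|P\cap T|}\log s.$$

*Proof.* Record the values of the variables outside $P\cup T$. For each assignment to $P\cap T$, record also the node reached after reading $P$. These data determine the subfunction. □

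*Proof of Theorem 1.* Let $D_0=\sqrt{2n\log n}$, $D=\lfloor(1-\eta)D_0\rfloor$ and $h=\lfloor\eta D_0/2\rfloor$. For integers $0\le i\le D/h$, let $P_i$ consist of the first $D-ih$ variables of $\sigma$.

The sizes of $P_i$ and $T_{(i+1)h}$ add up to $D+h$. Hence, for random $\pi$, the size of their intersection is hypergeometric with mean at most
$$\frac{(D+h)^2}{4n}\le\left(1-\frac\eta2\right)^2\frac{\log n}{2}.$$
Its variance is at most its mean, and the number of indices $i$ is bounded. By Chebyshev's inequality, with probability $1-o(1)$ all these intersections have size at most $(1/2-\eta/4)\log n$.

Assume this, and let $b\le D$. Apply Lemma 1 to $T_b$ and $P_i$ with $i=\lfloor b/h\rfloor$. We have $|P_i\cup T_b|\ge D-\log n$ and $2^{|P_i\cap T_b|}\log s\le\sqrt n$. By (1),
$$S_\pi(f)\le(D+2)\,2^{n-D+\log n+\sqrt n},$$
which implies the theorem. □

The next proof decomposes computations by their traces, a technique familiar from Borodin, Razborov and Smolensky [5].

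*Proof of Theorem 2.* We may assume that $f$ is not constant and that the OBDD has two sinks. Let $u=\lceil(8s/t)^2\rceil$. Sort the inner nodes topologically and cut this list into at most $\lceil s/u\rceil$ groups of at most $u$ consecutive nodes. The *trace* of an input consists of the sink reached and the first node visited in each group, if there is one.

If $u\ge s$, there are two traces. Otherwise, $t>8$, and the number of traces is at most
$$2(u+1)^{2s/u}\le2^{1+4s/\sqrt u}\le2^{1+t/2}.$$
In both cases there are at most $2^{t-1}$ traces.

Let $E$ be the set of inputs with the most frequent trace. The function $f$ is constant on $E$. Let $g$ take this value on $E$, and outside $E$ the value which $f$ takes most often there. Then $g$ has advantage $\Pr(E)/2\ge2^{-t}$. If $t=2$, then $u\ge s$ and $g=f$.

Let $v_1,\dots,v_{p+1}$ be the nodes of the chosen trace, ending with the sink. An input belongs to $E$ if and only if, for each $i\le p$, the computation started at $v_i$ leaves the group of $v_i$ by an edge to $v_{i+1}$.

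Fix the variables outside a set $T$ whose variables label $\nu$ nodes. Consider the condition for a group containing $\nu_i\ge1$ of these nodes. Start at $v_i$ or with one of the $2\nu_i$ edges leaving these nodes, and follow the fixed variables. We reach a $T$-node of the group, leave the group correctly, or leave it incorrectly. The $2\nu_i+1\le3\nu_i$ outcomes determine the condition as a function on $T$. The groups without $T$-nodes contribute a single constant to the conjunction. Therefore,
$$\mathrm{sub}(g,T)\le2(u+2)^{3\nu}.$$

Let $b_0=\lfloor n^2/(60s\log(u+2))\rfloor\le n/60$. By Markov's inequality, with probability at least $9/10$ the variables of $T_{b_0}$ label at most $10sb_0/n$ nodes. Then $\mathrm{sub}(g,T_b)\le2^{n/2+1}$ for all $b\le b_0$, and (1) gives $S_\pi(g)\le2^{n-b_0+1}$. Finally, $\log(u+2)=O(\log(s/t))$. □

*Proof of Theorem 3.* Let $P$ consist of the first $2D$ variables of $\sigma$, and let $J=P\cap T_{2D}$. Let $g$ equal $f$ if all variables of $J$ are 0, and the better constant on the other inputs. Then $g$ has advantage $2^{-|J|-1}$, and $g=f$ if $J$ is empty.

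Let $b\le2D$ and fix the variables outside $T_b$. If a variable of $J$ is fixed to 1, the subfunction of $g$ is the chosen constant. Otherwise, it is determined by the fixed values outside $P$ and by the node reached after $P$ when all variables of $J$ are 0. Hence, $\mathrm{sub}(g,T_b)\le1+s2^{n-2D}$, and (1) gives $S_\pi(g)\le ns2^{n-2D}\le2^{n-D}$.

Part i) follows from $\Pr(J=\emptyset)\ge(1-4D/n)^{2D}\ge2^{-16D^2/n}$. Part ii) follows from $\mathrm E|J|=4D^2/n$ and Markov's inequality. □

## 3 THE HASHED INNER PRODUCT FUNCTIONS

In this section, we match Theorems 1 and 3 by explicit functions. A few variables at the end of the ordering will suffice to distinguish almost all assignments to the other ones.

**Theorem 4.** *Let $n^{1/100}\le L\le\sqrt n$. There is an explicit $f\in B_n$ with an OBDD of size $Ln^{1+o(1)}$ such that, for all but a fraction $o(1)$ of the orderings,*
$$S_\pi\big(f,2^{-\sqrt{\log n}/3}\big)\ge2^{n-(1+o(1))(n/L+L\log L)}.$$

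The choice $L=\sqrt{2n/\log n}$ gives $n/L+L\log L=(1+o(1))\sqrt{2n\log n}$. Together with Theorem 1, this yields the following.

**Corollary 1.** *For constants $0<\gamma\le1/2$ and $\eta>0$, and for $n^{3/2+\eta}\le s\le2^{n^{o(1)}}$, we have $\Delta(n,s,\gamma)=(1+o(1))\sqrt{2n\log n}$.*

The choice $L=s/n^{1+o(1)}$ and Theorem 2 give the second line of the table in Section 1.

**Theorem 5.** *Let $K\sqrt{n\log n}\le D\le n/K$. There is an explicit $f\in B_n$ with an OBDD of size $n(n/D)^{O(1)}$ such that, for all but a fraction $2^{-cD^2/n}$ of the orderings,*
$$S_\pi\big(f,2^{-cD^2/n}\big)\ge2^{n-D}.$$

By Theorem 3, neither occurrence of $D^2/n$ can be improved by more than a constant factor for any function of polynomial OBDD size.

As in [10], and in work on random-order streams [7], we split the ordering between two players. We generate $\pi$ by giving each variable an independent uniform time in $[0,1]$ and sorting by time. Bob obtains the set $B$ of variables with time above $1-1/L$, and Alice obtains the rest. Then $B$ is a final part of $\pi$ and contains each variable independently with probability $1/L$.

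For $Y\subseteq B$, a *row* is an assignment $x$ to the variables outside $Y$. For a uniformly random assignment $y$ to $Y$, let
$$\kappa(x,x')=\mathrm E_y(-1)^{f(x,y)+f(x',y)}.$$
The following lemma is a version of the usual second moment argument behind Lindsey's lemma. Its proof is given at the end of the section.

**Lemma 2.** *Assume that all but a fraction $\alpha$ of the rows are coloured with at most $2^\ell$ colours. Assume that each coloured row $x$ has at most $\Lambda$ rows $x'$ of the same colour, including $x$, with $\kappa(x,x')>\theta$, where $\theta\ge0$. Then the advantage of a $\pi$-OBDD of size $S$ is at most*
$$\tfrac12\Big(\alpha+\sqrt\theta+\sqrt{S\Lambda2^{\ell+|B|-n}}\Big).$$

Our functions have integer parameters $k\ge1$, $d\ge2$ and $q_0,q\ge2^k$. The variables are divided into blocks $X_0,\dots,X_r$. The block $X_0$ consists of $d$ *segments* of length $q_0$. Each other block consists of $d+1$ segments with lengths between $q$ and $2q$. Such a division exists whenever $n\ge dq_0+(d+1)q$.

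The *checksum* of a segment $(u_1,\dots,u_m)$ is $\sum_iu_i\,\mathrm{bin}(i\bmod2^k)\in\mathbb F_2^k$, where bin denotes binary representation. The checksums of the first $d$ segments of $X_j$ form the *address* $a_j\in\mathbb F_2^{dk}$. For $j\ge1$, the checksum of the last segment is the *mask* $b_j$. The idea of computing an address as a weighted sum of the input bits is taken from Savický and Žák [15].

We use two-stage polynomial hashing, see e.g. [2]. With respect to fixed bases, an address $a$ is a pair $(a',a'')\in\mathrm{GF}(2^{(d-1)k})\times\mathrm{GF}(2^k)$. Given a bit string $z$, evaluate the polynomial with coefficient sequence $z$ at $a'$. Use the $(d-1)k$ bits of the result as the coefficients of a second polynomial, and evaluate it at $a''$. The result is $H_a(z)\in\mathbb F_2^k$.

The map $H_a$ is linear over $\mathbb F_2$. Counting roots shows that, for $z\ne0$ of length at most $2(d+1)q$,
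$$\Pr_a(H_a(z)=0)\le\theta_0:=2(d+1)q\,2^{-(d-1)k}+dk\,2^{-k}.\tag{2}$$

**Definition 3.** With inner products over $\mathbb F_2$, let
$$\mathrm{STAR}=\bigoplus_{j=1}^r\langle b_j,H_{a_0}(X_j)\rangle,\qquad \mathrm{CHAIN}=\bigoplus_{j=1}^r\langle b_j,H_{a_{j-1}}(X_j)\rangle.$$

An OBDD reading the blocks in their natural order stores the address in use, the partial hash value, the partial mask and one output bit. For CHAIN, it also stores the next address. The widths are at most $2^{(d+2)k+1}$ and $2^{(2d+2)k+1}$, respectively.

A segment is *free* if the vectors $\mathrm{bin}(i\bmod2^k)$ belonging to its variables in $B$ span $\mathbb F_2^k$.

**Lemma 3.** *A segment of length $m\ge2^k$ fails to be free with probability at most $2^ke^{-m/(4L)}$. Conditioned on containing exactly $\nu$ variables of $B$, it fails with probability at most $2^k(1/2+2^k/m)^\nu$.*

*Proof.* There are fewer than $2^k$ hyperplanes through 0. Each contains half of the vectors of every full period. Hence, at least $m/4$ positions lie outside it and at most $m/2+2^k$ lie inside it. Both statements follow by a union bound. □

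In the rest of this section, $Y=B$. The checksums of a row are computed with Bob's variables set to 0.

**Lemma 4.** *Let the rows $x\ne x'$ agree on $X_0$ and have the same checksums. Let $J$ be the set of indices of the blocks on which they differ.*

*i) For STAR, $\kappa(x,x')\le\theta_0$ if all segments are free.*

*ii) For CHAIN, $\kappa(x,x')\le\theta_0^{|J|}$ if all segments of $X_{j-1}$ and $X_j$ are free for each $j\in J$.*

*Proof.* For every $y$, the inputs $(x,y)$ and $(x',y)$ have the same addresses and masks. Their difference $z_j$ on $X_j$ does not depend on $y$. By linearity, the sum of the two function values is $\bigoplus_{j\in J}\langle b_j,H_{a(j)}(z_j)\rangle$, where $a(j)$ is $a_0$ or $a_{j-1}$, respectively.

For random $y$, the checksums of the free segments are independent and uniform. Averaging over the masks shows that $\kappa(x,x')$ is the probability that $H_{a(j)}(z_j)=0$ for all $j\in J$. Now apply (2). For CHAIN, these events are independent. □

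*Proof of Theorem 4.* We use STAR with
$$k=\lceil\sqrt{\log n}\rceil,\quad q=\lceil8L\ln n\rceil,\quad d=\lceil(\log q)/k\rceil+2,\quad q_0=\lceil(k+2k^{2/3})L\rceil.$$
Then $d=O(k)$ and $dk=(1+o(1))\log L$. The width is $Ln^{o(1)}$, and $\theta_0=O(k^22^{-k})$.

By Lemma 3, all segments outside $X_0$ are free except with probability $n2^kn^{-2}=o(1)$. By Chernoff's bound, a segment of $X_0$ contains fewer than $k+k^{2/3}$ variables of $B$ with probability $e^{-\Omega(k^{1/3})}$. Otherwise, it fails to be free with probability $O(2^{-k^{2/3}})$, by Lemma 3 and $k2^k/q_0=o(1)$. There are only $O(k)$ segments in $X_0$. Hence, with probability $1-o(1)$, all segments are free and $|B|\le(1+o(1))n/L$.

Colour each row by its values on $X_0$ and its checksums. This needs
$$\ell\le dq_0+kn/q=(1+o(1))L\log L+o(n/L)$$
bits. By Lemma 4, Lemma 2 applies with $\alpha=0$, $\Lambda=1$ and $\theta=\theta_0$. For $S\le2^{n-|B|-\ell-k}$, the advantage is $O(k2^{-k/2})$, which is less than $2^{-\sqrt{\log n}/3}$. □

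*Proof of Theorem 5.* Let $L=40n/D$ and $t=n/L^2$. By choosing $K$ large, we ensure that $L$ and $t/\log n$ exceed any required constant. We use CHAIN with $d=3$, where $q_0=q=2^k$ is the least power of two which is at least $40L\ln L$. Then
$$\theta_0\le q^{-1/2},\qquad 3q\le n/L,\qquad k/q\le1/L.$$
The width is at most $2q^8=(n/D)^{O(1)}$.

By Lemma 3, each segment independently fails to be free with probability at most $p=e^{-q/(8L)}$. Let $v=n/(Lq)$. There are at most $vL$ segments. The probability that at least $v$ of them are not free is at most
$$(eLp)^{\lceil v\rceil}\le e^{-qv/(16L)}=e^{-t/16}.$$
Moreover, $\Pr(|B|>2n/L)\le e^{-n/(3L)}$. Fix a set $B$ for which neither event occurs.

Call a block *spoiled* if it is $X_0$, or if it or its predecessor contains a segment which is not free. The spoiled blocks contain at most $3q+16qv\le17n/L$ variables. Colour each row by its values on these blocks and its checksums. Then $\ell\le18n/L$.

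By Lemma 4, two rows of the same colour which differ in at least $v$ blocks satisfy
$$\kappa\le\theta:=q^{-v/2}\le2^{-t/160}.$$
At most $\Lambda=2^r2^{8qv}\le2^{9n/L}$ rows of this colour differ from a given one in fewer blocks. For $S\le2^{n-D}=2^{n-40n/L}$, Lemma 2 bounds the advantage by $\frac12(2^{-t/320}+2^{-5n/L})$. Since $t=D^2/(1600n)$, the theorem follows. □

*Proof of Lemma 2.* Let $g$ be the function represented. It has at most $S$ subfunctions on $B$ and, therefore, at most $S2^{|B|-|Y|}$ subfunctions on $Y$. Classify the coloured rows by their colour and their subfunction of $g$. There are at most $S2^{\ell+|B|-|Y|}$ classes.

For a class $R$, let $\beta_R$ be the probability that two independent random rows both lie in $R$ and satisfy $\kappa>\theta$. By assumption, $\sum_R\beta_R\le\Lambda2^{|Y|-n}$. On $R$, the function $g$ depends only on $y$. The Cauchy–Schwarz inequality gives
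$$\Big|\mathrm E_{x,y}1_R(x)(-1)^{f(x,y)+g(x,y)}\Big|^2\le\mathrm E_{x,x'}1_R(x)1_R(x')\kappa(x,x')\le\theta\Pr(R)^2+\beta_R.$$
Hence, $\mathrm E(-1)^{f+g}\le\alpha+\sqrt\theta+\sum_R\sqrt{\beta_R}$. A second application of the Cauchy–Schwarz inequality bounds the last sum by $\sqrt{S\Lambda2^{\ell+|B|-n}}$. □

## 4 THE SWITCHING NETWORK FUNCTION

We now match Theorem 2 for OBDDs of linear or slightly larger size. In the proof of that theorem, each node of Bob reveals $O(\log(s/t))$ bits about Alice's input. We construct a function for which this amount is really revealed.

**Theorem 6.** *Let $1\le t\le n/K$ and $5n\le s\le n(n/t)^{1/13}$. There exists $f\in B_n$ with an OBDD of size at most $s$ such that, for all but a fraction $2^{-t}$ of the orderings,*
$$S_\pi(f,2^{-t})\ge2^{n-Kn^2/(s\log(n/t))}.$$

In this range, $\log(s/t)=\Theta(\log(n/t))$. Hence, Theorem 2 gives a matching bound.

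**Corollary 2.** *For $2\le t\le n/K$ and $5n\le s\le n(n/t)^{1/13}$,*
$$\Delta(n,s,2^{-t})=\Theta\Big(\frac{n^2}{s\log(n/t)}\Big).$$

Let $W=2^w$ be the largest power of 4 with $W^3\le n/t$, and let
$$\lambda=\lfloor w/10\rfloor,\qquad L=\lfloor\lambda s/(250n)\rfloor.$$
By the choice of $K$, we may assume that $W$ exceeds any required constant. Then $2\le L\le W^{1/4}$ and $L=\Theta((s/n)\log(n/t))$.

**Definition 4.** A *network* has $W$ wires, named by pairs $(u_1,u_2)$ of strings in $\{0,1\}^{w/2}$. The wires are matched into $W/2$ pairs in a fixed way. There are $w$ *phases*, each consisting of $\lambda$ switching steps followed by one reading step.

A token starts on the wire given by $w$ address bits. Every step $\tau$ first moves it by a fixed permutation $\rho_\tau$ of the wires. Then the following happens.

- In a switching step, each pair of wires has a new variable, called a *switch*. The token changes to the other wire of its pair if this switch is 1.
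- In the reading step of phase $j$, a token on the wire $(u_1,u_2)$ collects $z_{j,1,u_1}\oplus z_{j,2,u_2}$.

The value of the network is the parity of the collected bits. The address bits and the bits $z_{j,i,u}$ are called *control bits*. Each is the parity of its own group of *control variables*. The groups have size $wL$ for the address bits and the bits of phase $w$, and size $3L$ otherwise.

A network has $N_0=w\lambda W/2$ switches and at most $9wL\sqrt W\le N_0/L$ control variables. Its total number $N$ of variables is at most $w^2W/10$. Therefore,
$$\frac{n}{LNW}\ge\frac{16n}{W^3}\ge16t.\tag{3}$$
The function $f$ is the parity of $r=\lfloor n/N\rfloor$ copies of the network on disjoint variables. Fewer than $N\le n/L$ variables remain unused. The permutations are chosen in Lemma 6.

An OBDD for $f$ follows the token and stores its wire and the parity collected so far. In one network, the switching steps need $4N_0$ nodes. The address and the last reading step need at most $4wLW$ nodes each. Every other reading step needs at most $12LW$ nodes. The total size is at most
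$$r(4N_0+20wLW)+2\le(4+40L/\lambda)n+2\le s.$$

We choose $\pi$ and $B$ as in Section 3, and let $Y$ consist of the control variables in $B$. A control bit is *free* if its group meets $B$. A network is *good* if both of the following hold.

- All address bits and all bits of phase $w$ are free.
- For each $j$ and $i$, at least $7/8$ of the bits $z_{j,i,u}$ are free.

Since $e^{-3}<1/20$, a network fails to be good with probability at most
$$3\sqrt We^{-w}+2we^{-\Omega(\sqrt W)}\le W^{-1/2}.\tag{4}$$
A wire $(u_1,u_2)$ is *visible* in phase $j$ if $z_{j,1,u_1}$ and $z_{j,2,u_2}$ are free. In a good network, at least $3/4$ of the wires are visible in each phase, and all are visible in phase $w$.

Fix a good network and a setting $\xi$ of its switches. Imagine that a token starts on every wire, and name the tokens by their starting wires. At every moment, each wire carries exactly one token. Two tokens *meet* in a switching step if they pass the same switch.

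A token is *seen* at time $j$ if it is on a visible wire at the end of phase $j$. All tokens are seen at time 0. The *view* of $\xi$ lists which token is seen at which time on which wire. If a token is seen at times $i<j$ and not in between, the phases $i+1,\dots,j$ form a *gap* of this token, of length $j-i$.

We want to recover $\xi$ from its view. The endpoints of a long gap do not determine the route of the token. However, most of its switches are shared with tokens in shorter gaps. We therefore treat the gaps in order of their length, in the spirit of iterative erasure decoding [13]. The next definition describes the only obstacle.

**Definition 5.** A *detour* for a gap of length $h$ of a token $a$ consists of switching steps $\tau_1<\dots<\tau_m$ within this gap, where $m\ge1$, and tokens $a=a_0,a_1,\dots,a_m=a$ such that

- $a_{l-1}$ meets $a_l$ in step $\tau_l$, for $1\le l\le m$, and
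- the gap of $a_l$ containing $\tau_l$ has length at least $h$, for $1\le l<m$.

Let $U(\xi)$ be the set of switches which some token passes during a gap that has a detour. For a network which is not good, $U(\xi)$ consists of all switches.

**Lemma 5.** *In a good network, two settings $\xi,\xi'$ which have the same view and agree on $U(\xi)$ are equal.*

**Lemma 6.** *The permutations $\rho_\tau$ can be chosen such that $\mathrm E|U(\xi)|\le2N/\sqrt W$, where the expectation is over $B$ and a uniformly random $\xi$.*

We first derive the theorem from these lemmas.

*Proof of Theorem 6.* For random $B$ and random switch settings, the sizes of the sets $U$ in the $r$ networks are independent and lie in $[0,N]$. By Lemma 6, Chernoff's bound and (3), their sum exceeds $4n/\sqrt W$ with probability at most
$$e^{-2n/(3N\sqrt W)}\le e^{-16t}.$$
Rows for which this happens remain uncoloured. By Markov's inequality, their fraction $\alpha$ exceeds $e^{-8t}$ with probability at most $e^{-8t}$ over $B$. Also, $\Pr(|B|>2n/L)\le e^{-n/(3L)}\le e^{-8t}$. Fix a set $B$ for which neither event occurs. This excludes a probability of at most $2e^{-8t}\le2^{-t}$.

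The colour of a remaining row records

- its values on all variables which are not switches, and
- the sets $U$ of all networks, together with the values of the switches in these sets.

The first item needs at most $2n/L$ bits. The second needs $O(nw/\sqrt W)\le n/L$ bits. Hence, $\ell\le3n/L$.

Let $x,x'$ have the same colour. Then $\kappa(x,x')$ is a product with one factor for each network. The factor is 1 if the rows agree on the network. If they differ on it, the network is good, and the two views differ by Lemma 5. Thus, at the end of some phase $j$, some token $a$ is on a visible wire under one setting and on a different wire under the other.

For every $y$, the control bits of $(x,y)$ and $(x',y)$ are equal. For random $y$, the free control bits are independent and uniform, so the address is $a$ with probability $1/W$. For this address, the sum of the two values of the network is a sum of $z$-bits in which a free bit of phase $j$ occurs exactly once. This sum is unbiased. Consequently, the factor has absolute value at most $1-1/W$.

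Let $v=n/(LN)$. If $x$ and $x'$ differ in at least $v$ networks, then (3) gives
$$\kappa(x,x')\le e^{-v/W}\le\theta:=e^{-16t}.$$
At most $\Lambda=2^{r+vN}\le2^{2n/L}$ rows of the same colour differ from $x$ in fewer networks. For $S\le2^{n-8n/L}$, Lemma 2 bounds the advantage by
$$\tfrac12\big(2e^{-8t}+2^{-n/(2L)}\big)<2^{-t}.$$
Since $L=\Theta((s/n)\log(n/t))$, the theorem follows. □

*Proof of Lemma 5.* Assume that the set $Z$ of switches on which $\xi$ and $\xi'$ differ is not empty. Gaps and meetings refer to $\xi$. Among all gaps during which the token passes a switch of $Z$, choose a shortest one. Let $a$ be its token and $h$ its length.

Follow $a$ under $\xi'$ during this gap. At each moment, call the token which occupies the same wire under $\xi$ its *shadow*. Since the views agree, the shadow is $a$ at the beginning and at the end of the gap. The shadow changes exactly at the switches of $Z$, where it is replaced by the token it meets. By the choice of the gap, this happens at least once.

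Each new shadow has just passed a switch of $Z$ under $\xi$. By minimality, its current gap has length at least $h$. Hence, the changes of the shadow form a detour. All switches passed by $a$ under $\xi$ during the gap therefore belong to $U(\xi)$. One of them lies in $Z$, a contradiction. □

*Proof of Lemma 6.* Fix $\xi$ and a set $B$ for which the network is good. Choose the permutations independently and uniformly. The placements of the tokens immediately after the permutations $\rho_\tau$ are then independent uniform bijections. The gaps depend only on the placements in the reading steps. The meetings in the switching steps are uniform perfect matchings of the tokens, independent of each other and of the gaps.

First, we show that long gaps are rare. Fix $h-1$ consecutive times. The number of tokens seen at none of them has mean at most $4^{1-h}W$. At each time, the unseen tokens form a uniform subset of fixed size. Hence, the events for different tokens are pairwise nonpositively correlated, and the variance is at most $W$. By Chebyshev's inequality, the number exceeds $(4^{1-h}+w^{-2})W$ with probability at most $w^4/W$. Except with probability $w^6/W$, this happens for no interval of times.

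Fix placements in the reading steps with this property. A gap of length at least $h$ containing a given phase contains one of at most $h$ windows of $h$ consecutive phases around it. Its token is unseen at the $h-1$ inner times of that window. Thus, for every phase and every $h\le w$, the number of tokens whose current gap has length at least $h$ is at most
$$h(4^{1-h}+w^{-2})W\le2W/h.\tag{5}$$

Now consider a gap of length $h$ and steps $\tau_1<\dots<\tau_m$ in it. The matchings determine $a_1,\dots,a_m$ one after another. Given the earlier tokens, $a_l$ is uniform among the $W-1$ tokens different from $a_{l-1}$. By (5), we obtain a detour with probability at most $(3/h)^{m-1}/(W-1)$. Hence, the gap has a detour with probability at most
$$\frac1{W-1}\sum_{m\ge1}\binom{h\lambda}{m}\Big(\frac3h\Big)^{m-1}\le\frac{h\,e^{3\lambda}}{3(W-1)}\le wW^{-0.56}.$$

There are $2N_0$ pairs of a token and a switching step. Each lies in a gap with a detour with probability at most $w^6/W+wW^{-0.56}\le1/(2\sqrt W)$. So the expected size of $U(\xi)$ is at most $N_0/\sqrt W$.

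Finally, we average over $\xi$ and $B$. By (4), the sets $B$ for which the network is not good add at most $N_0/\sqrt W$. Some choice of the permutations is at least as good as the average. □

## 5 THE CONSEQUENCES FOR GENETIC PROGRAMMING

The motivation of [10] was the search for small OBDDs which agree with a set of training examples. It is shown there that polynomially many examples of the inner product function admit almost no compression for a random ordering. Theorem 6 extends this conclusion to $2^{n-o(n)}$ examples of a function of linear OBDD size.

**Corollary 3.** *There is a function $f\in B_n$ with an OBDD of size at most $5n$ which has the following property. Fix $0<\eta<1$, and let $2^{\sqrt n}\le m\le2^{n-Kn/\log n}$. Choose $m$ uniformly random examples and a random ordering $\pi$, all independently. With probability $1-o(1)$, no $\pi$-OBDD of size at most $(1-\eta)m/\log m$ agrees with $f$ on all examples.*

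*Proof.* We use the counting argument of [10, Theorem 5] and the function of Theorem 6 for $s=5n$ and $t=\sqrt n$. Let $S=(1-\eta)m/\log m$. For all but a fraction $2^{-t}$ of the orderings, each $\pi$-OBDD of size at most $S$ agrees with all examples with probability at most $(1/2+2^{-t})^m$.

There are at most $(j+2)(n(j+2)^2)^j/j!$ reduced OBDDs with $j$ inner nodes, since different numberings of the nodes give different descriptions. Hence, at most $2^{S\log S+O(S\log n)}\le2^{(1-\eta+o(1))m}$ functions have to be considered. A union bound completes the proof. □

The range of $m$ is essentially the largest possible. By Theorem 2, for $9/10$ of the orderings, the whole truth table of any function with $5n$ nodes fits into $2^{n-cn/\log n}$ nodes.

Two questions remain open. The permutations in Theorem 6 are not explicit, and for $n^{1.07}\le s\le n^{3/2}$ the saving is determined only up to a factor $n^{o(1)}$.
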